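# When No Self-Censoring Identifies Any Number of Corrupted Variables: A Complete Criterion for Finite Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The no self-censoring model identifies an unrestricted full data law from data missing not at random, provided each entry is either exact or absent. In practice entries are also censored, bracketed and misclassified. We determine which of these corruptions the same assumption can undo.

We let each variable pass through a known finite channel controlled by a random, possibly unobserved, mode. We assume that the joint law of values and modes is strictly positive, and that each variable is independent of its own mode given all other variables and modes. We give a polynomial time contraction procedure that examines a single channel. If every channel in use contracts, the full law is identified for any number of variables, and has a $\sqrt n$-consistent estimator. If a channel does not contract, then with enough variables recorded through it, and enough variables subject to ordinary missingness, even a univariate marginal is not identified.

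Right censoring contracts. Current status observation with at least three values does not, although it passes the usual parameter count. We also prove identification for any number of right censored variables in continuous time, assuming positivity at the end of follow-up and a density bounded above and away from zero.

## 1 Introduction

Shpitser [12] and Sadinle and Reiter [11] showed that the full data law is identified, under positivity, if each variable is independent of its own missingness indicator given everything else. Missingness may then depend on other missing values, and indicators may depend on each other. The problem posed in [12] concerns both missing and corrupted records, but the solution covers only missing ones.

The same assumption is just as natural for other corruptions. Follow-up for one family member may end because of another's unrecorded illness. A patient may skip screening visits for one disease because of a second, also imperfectly recorded, disease. One might expect that whenever a corruption can be undone for a single variable under independence, it can be undone for many variables under conditional independence. We show this is false, and find the exact condition under which it is true.

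Our main result, Theorem 1, covers all known finite channels, deterministic or noisy, and all strictly positive laws. Identification for every number of variables is an infinite family of nonlinear uniqueness problems. When ordinary missingness is also allowed, we reduce it to a short sequence of linear programs about one variable. If the procedure succeeds, it yields an estimator. The harder half of the theorem shows that if it fails, no other identification argument can succeed.

Section 2 reviews the facts on log-linear models that we need, and Section 3 sets up channels and discusses earlier work. Section 4 gives the model, the procedure and the main theorem. We prove soundness and derive the estimator in Section 5, and prove completeness in Section 6. Section 7 treats survival times. Section 8 gives a small counterexample that parameter counting misses, and Section 9 concludes.

## 2 Log-Linear Models and Sign Conditions

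If $S_i$ is a space of real functions on a finite set $X_i$, then $\bigotimes_i S_i$ denotes the span of the functions $\prod_i u_i(x_i)$ with $u_i\in S_i$. Equivalently, it consists of the functions that lie in $S_i$ as functions of $x_i$, for every $i$ and every value of the other arguments. Orthogonality is with respect to counting measure.

Birch's theorem [1] says that a positive table $qe^u$, with $q$ known and $u$ in a linear space $S$, is determined by its inner products with $S$. With corrupted data we observe inner products with a different space $W$. These determine $u$ for every positive $q$ if and only if no nonzero member of $S$ has the same pattern of signs as a member of $W^\perp$ [7, 6]. We take the use of sign patterns from that work. Our problem is to decide the sign condition for all tensor powers of $S$ and $W$ at once.

We use the following theorem of the alternative twice.

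**Stiemke's theorem** [13]. *A linear subspace of $\mathbb R^N$ contains no nonzero nonnegative vector if and only if its orthogonal complement contains a strictly positive vector.*

## 3 Preliminaries, and Prior Work on Corrupted Data

A *finite channel* consists of finite sets of *values* $\mathcal L$, *modes* $\mathcal C$ and *records* $\mathcal Y$, with a known conditional distribution $K(y\mid l,c)$. We write $X=\mathcal L\times\mathcal C$. Three deterministic examples will recur.

* *Ordinary missingness.* Here $C\in\{0,1\}$, and the record is $L$ if $C=1$ and "?" otherwise.
* *Right censoring.* Here $L,C\in\{1,\dots,m\}$, and the record is $(\min(L,C),\mathbb 1\{L\le C\})$.
* *Current status.* Here $L\in\{1,\dots,m\}$, $C\in\{1,\dots,m-1\}$, and the record is $(C,\mathbb 1\{L\le C\})$.

We consider variables $\mathbf L=(L_1,\dots,L_k)$ with modes $\mathbf C$ and channels $K_1,\dots,K_k$. Only the records $\mathbf Y$ are observed, and
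$$p(\mathbf y)=\sum_{\mathbf l,\mathbf c}p(\mathbf l,\mathbf c)\prod_i K_i(y_i\mid l_i,c_i).$$
The channels describe what each mode does. The mechanism $p(\mathbf C\mid\mathbf L)$ that selects the modes is unknown. A quantity is *identified* in a model if any two laws in the model with the same $p(\mathbf Y)$ agree on it.

For ordinary missingness, no self-censoring is well understood. Its semiparametric theory is developed in [5], and recursive identifying formulas appear in [11, 9]. Nabi, Bhattacharya and Shpitser [8] characterized the missing data DAGs and ADMGs that identify the full law, and showed that all are submodels of the no self-censoring model. Their completeness theorem fixes the channel and varies the graph. Ours fixes the graph and varies the channel.

For other incomplete observations the standard assumption is coarsening at random [4, 3], under which the probability of a report does not depend on what the report conceals. Multivariate survival estimators usually assume that the vector of censoring times is independent of the vector of failure times [2]. For one survival time, unrestricted dependence destroys identification [14]. The closest precedent for our censoring results is due to Pruitt [10], who identified bivariate survival curves under conditional independence assumptions. We claim no priority for the bivariate right censored case.

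## 4 The No Self-Corruption Model

We use the chain graph of [12], with modes in place of missingness indicators. The *no self-corruption model* is the set of strictly positive laws $p(\mathbf L,\mathbf C)$ such that
$$L_i\perp\!\!\!\perp C_i\mid \mathbf L_{-i},\mathbf C_{-i}\qquad\text{for every } i.\tag{1}$$
Every positive $p(\mathbf L)$ is allowed. For ordinary missingness this is the no self-censoring model.

With each channel we associate two spaces of functions on $X$:
$$S=\{f(l)+g(c)\},\qquad W=\Big\{\textstyle\sum_y K(y\mid l,c)\phi(y)\Big\},$$
where $f,g,\phi$ are arbitrary. Both contain the constants.

**Lemma 1** *A positive law satisfies (1) if and only if $\log p\in\bigotimes_iS_i$. Two measures give the same measure on $\mathbf Y$ if and only if their difference is orthogonal to $\bigotimes_iW_i$.*

*Proof:* The $i$th independence says that $\log p$ lies in $S_i$ when the other arguments are fixed. The functions $\prod_iK_i(y_i\mid\cdot)$ span $\bigotimes_iW_i$. □

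Our procedure contracts the complete bipartite graph between the values and modes of one channel. It maintains a partition $\Pi$ of the disjoint union of $\mathcal L$ and $\mathcal C$. A pair $(l,c)$ is *open* if $l$ and $c$ lie in different blocks, and *closed* otherwise. For a block $A$, let
$$u_A(l,c)=\mathbb 1\{l\in A\}-\mathbb 1\{c\in A\}.$$
An *admissible weight* is a nonzero function $D\ge0$ on the open pairs such that, for every block $A$, the product $Du_A$ agrees on the open pairs with some member of $W$.

> **Contraction.** Start from singleton blocks. While an admissible weight $D$ exists, choose one, and merge the blocks of $l$ and $c$ for every pair with $D(l,c)>0$. The run *succeeds* if one block remains, and *stalls* otherwise.

A channel is *contractible* if some run succeeds. Finding $D$, normalized to sum to one, is a linear feasibility problem, and there are at most $|\mathcal L|+|\mathcal C|-1$ merging steps. A run therefore takes polynomial time when $K$ is rational.

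Call a mode $c^*$ *blurring* if there are distributions $\alpha_0,\alpha_1$ on $\mathcal L$, with supports that partition $\mathcal L$, which give the same law of the record in mode $c^*$. A mode that erases a variable with at least two values is blurring. So is a mode that reports which cell of a partition contains $L$, if no cell is a singleton.

**Theorem 1** *Let $\mathcal K$ be a collection of finite channels, at least one of which has a blurring mode. In the no self-corruption model, the following are equivalent.*

*(i) Every channel in $\mathcal K$ is contractible.*

*(ii) For every $k$ and all $K_1,\dots,K_k\in\mathcal K$, repetitions allowed, the law $p(\mathbf L,\mathbf C)$ is identified.*

*(iii) For every $k$ and all such $K_1,\dots,K_k$, each marginal $p(L_i)$ is identified.*

*The implication from (i) to (ii) needs no blurring mode. For any finite channel, either all runs succeed or all runs stall.*

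The blurring hypothesis cannot simply be dropped. A channel with two modes that always reports $L$ and never reports $C$ satisfies (iii) but not (ii).

Before giving the proof we show how the criterion is used. For deterministic channels no linear program is needed.

**Lemma 2** *For a deterministic channel, an admissible weight exists if and only if there are a record $y$ and blocks $A,B$ such that the open pairs producing $y$ form a nonempty subset of $\{(l,c):l\in A,\ c\in B\}$. The indicator of those pairs is then admissible.*

*Proof:* Admissibility says that the vector $D\cdot(u_A)_{A\in\Pi}$ is constant on the open pairs of each record. On an open pair, $(u_A)_A$ has one entry $1$, one entry $-1$, and zeros elsewhere. So if $D$ is positive at some pair, $(u_A)_A$ is constant on the open pairs with the same record. The converse is immediate. □

**Corollary 1** *The following channels are contractible.*

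*(a) Ordinary missingness and right censoring.*

*(b) Any channel whose record reveals the mode, and which has a mode $c_0$ with linearly independent distributions $K(\cdot\mid l,c_0)$, $l\in\mathcal L$.*

*(c) Any channel whose record reveals the mode, if each mode reports some window of values exactly, and the graph joining modes to the values in their windows is connected on $\mathcal L\cup\mathcal C$.*

*The following are not contractible.*

*(d) Current status with $m\ge3$.*

*(e) Missingness with one mode that reports $L$ and two modes that both report "?".*

*Proof:* (a) Apply Lemma 2. For missingness, use each exact record and then "?". For censoring, use the records in the order $(m,1),(m-1,0),(m-1,1),\dots,(1,0),(1,1)$. In both cases each step adds one vertex to a single growing block.

(b) The indicator of every pair $(l,c_0)$ lies in $W$, so all values merge with $c_0$. The indicator of each remaining mode is then admissible.

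(c) The indicator of each pair with $l$ in the window of $c$ lies in $W$. Their sum is admissible and merges all blocks.

(d) Merge value $1$ with mode $1$, and value $m$ with mode $m-1$. Every remaining record has open pairs with values in two different blocks, so the run stalls.

(e) Merge all values with the reporting mode. The open pairs of "?" have modes in two different blocks, so the run stalls. □

Case (b) allows every report to be noisy. Case (c) allows assays with overlapping detection ranges, none of which covers all values. Case (e) shows that if (1) holds for the *reasons* for missingness, those reasons must in general be recorded.

## 5 Identification and Estimation

Fix a successful run on one channel, with partitions $\Pi_0,\dots,\Pi_J$ and weights $D_1,\dots,D_J$. The *level* of a pair is the step at which it becomes closed. Extended by zero, $D_j$ is supported on level $j$.

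Let $S^j$ be the span of $u_A$, $A\in\Pi_j$. Then $S=S^0\supseteq\dots\supseteq S^J=\{0\}$. Choose a complement $V_j$ of $S^j$ in $S^{j-1}$, so that $S=\bigoplus_jV_j$. These spaces have three properties.

1. Members of $V_j$ vanish on levels below $j$, since each $u_A$ vanishes on closed pairs.
2. Multiplication by $D_j$ is injective on $V_j$. Indeed, let $v=\sum_{A\in\Pi_{j-1}}a_Au_A$ satisfy $D_jv=0$. Then $a_A=a_B$ for all blocks merged at step $j$, so $v\in S^j$.
3. There is a linear map $v\mapsto w_v$ from $V_j$ to $W$ such that $w_v=D_jv$ on level $j$, and $w_v=0$ on higher levels. This is admissibility, applied to a basis.

For $k$ variables and a vector of levels $\mathbf j$, let $X_{\mathbf j}$, $D_{\mathbf j}$ and $V_{\mathbf j}$ be the corresponding products of level sets, weights and spaces. We order the vectors $\mathbf j$ coordinatewise.

**Lemma 3** *If $K_1,\dots,K_k$ are contractible, then $p(\mathbf L,\mathbf C)$ is identified in the no self-corruption model.*

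*Proof:* By Lemma 1, $\log p=\sum_{\mathbf j}\theta_{\mathbf j}$ with $\theta_{\mathbf j}\in V_{\mathbf j}$. By property 1, only the terms with $\mathbf j'\le\mathbf j$ contribute on $X_{\mathbf j}$.

Take tensor products of the maps in property 3. For each $v\in V_{\mathbf j}$ this gives $w_v\in\bigotimes_iW_i$, which equals $D_{\mathbf j}v$ on $X_{\mathbf j}$ and vanishes on $X_{\mathbf j'}$ unless $\mathbf j'\le\mathbf j$. Choose $\phi_v$, linear in $v$, with $E[\phi_v(\mathbf Y)\mid\mathbf L,\mathbf C]=w_v$. Then
$$\sum_{X_{\mathbf j}}D_{\mathbf j}\,v\,\exp\Big(\theta_{\mathbf j}+\sum_{\mathbf j'<\mathbf j}\theta_{\mathbf j'}\Big)=E[\phi_v(\mathbf Y)]-\sum_{\mathbf j'<\mathbf j}\ \sum_{X_{\mathbf j'}}w_v\exp\Big(\sum_{\mathbf j''\le\mathbf j'}\theta_{\mathbf j''}\Big).\tag{2}$$

Suppose all $\theta_{\mathbf j'}$ with $\mathbf j'<\mathbf j$ are identified. Then so is the right side. The left side is the derivative at $\theta_{\mathbf j}$, in direction $v$, of the function
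$$\theta\mapsto\sum_{X_{\mathbf j}}D_{\mathbf j}\exp\Big(\theta+\sum_{\mathbf j'<\mathbf j}\theta_{\mathbf j'}\Big)$$
on $V_{\mathbf j}$. Its Hessian is positive definite, by property 2 and because a tensor product of injective maps is injective. Hence (2), imposed for all $v$, has at most one solution. Induction on $\mathbf j$ finishes the proof. □

Given $n$ independent observations of $\mathbf Y$, replace the expectation in (2) by a sample average. Solve the equations in increasing order of $\mathbf j$, and set $\hat p\propto\exp\sum_{\mathbf j}\hat\theta_{\mathbf j}$. Each step is a convex problem.

**Corollary 2** *For fixed contractible channels and any law in the model, $\hat p$ exists with probability tending to one. For every function $h$, $\sqrt n\,(E_{\hat p}[h(\mathbf L)]-E_p[h(\mathbf L)])$ converges to a centered, possibly degenerate, normal law.*

*Proof:* The Jacobian of each system (2) is the positive definite Hessian above. By the implicit function theorem and induction, $\hat p$ is a smooth function of the empirical law near the true $p(\mathbf Y)$. The delta method applies. □

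## 6 Completeness

Suppose a run stalls at a partition $\Pi$. Let $X^\circ$ be the set of open pairs, which is nonempty. Let $N=|X^\circ|$, and let $W^\circ$ be the restriction of $W$ to $X^\circ$. Put
$$\mathbf u(x)=2^{-1/2}\,(u_A(x))_{A\in\Pi}\in\mathbb R^\Pi.$$
This is a unit vector for open $x$, and zero for closed $x$. For open $x$, let $[x]$ be the set of open $x'$ with $\mathbf u(x')=\pm\mathbf u(x)$. For other open $x'$ we have $|\langle\mathbf u(x),\mathbf u(x')\rangle|\le1/2$.

We draw two consequences from stalling. The first is that $W^\circ$ cannot distinguish $\mathbf u$ from a strictly shorter vector field.

**Lemma 4** *There are $r\in(0,1)$ and $\tilde{\mathbf u}:X^\circ\to\mathbb R^\Pi$ such that $\|\tilde{\mathbf u}(x)\|\le r$ for all $x$, and $\sum_xw(x)\tilde{\mathbf u}(x)=\sum_xw(x)\mathbf u(x)$ for all $w\in W^\circ$.*

*Proof:* The functions $D$ on $X^\circ$ with $Du_A\in W^\circ$ for every $A$ form a linear space. Its orthogonal complement consists of the functions $\langle\mathbf u(x),\mathbf n(x)\rangle$, where every coordinate of $\mathbf n$ is orthogonal to $W^\circ$. There is no admissible weight, so Stiemke's theorem gives such an $\mathbf n$ with $\langle\mathbf u(x),\mathbf n(x)\rangle>0$ for all $x$. Take $\tilde{\mathbf u}=\mathbf u-\epsilon\mathbf n$ with $\epsilon>0$ small. □

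The second is that a member of $W^\circ$ with suitable signs cannot concentrate on one class $[x]$.

**Lemma 5** *There is $\kappa>0$ with the following property. Let $w\in W^\circ$ and $\mathbf z\in\mathbb R^\Pi$ satisfy $\langle\mathbf z,\mathbf u(x)\rangle\ne0$ and $w(x)\langle\mathbf z,\mathbf u(x)\rangle\ge0$ for all $x\in X^\circ$. Then whenever $w(x)\ne0$, some $x'\in X^\circ\setminus[x]$ has $|w(x')|\ge\kappa|w(x)|$.*

*Proof:* Fix $x$. By hypothesis, $w$ or $-w$ lies in the closed cone
$$Q_x=\{w\in W^\circ:\ w(x')\langle\mathbf u(x),\mathbf u(x')\rangle\ge0\text{ for all }x'\in[x]\}.$$
Suppose a nonzero $w\in Q_x$ vanished off $[x]$. Then $|w(x')|\mathbf u(x')=w(x')\mathbf u(x)$ for every $x'$, so $|w|$ would be an admissible weight. This is impossible.

By compactness, the maximum of $|w|$ off $[x]$ is therefore bounded away from zero on $\{w\in Q_x:\|w\|_\infty=1\}$. Take $\kappa$ to be a common lower bound over the finitely many $x$. □

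In a high tensor power these two facts conflict, unless the sign condition of Section 2 fails.

**Lemma 6** *For all large $k$ there are a nonzero $U\in S^{\otimes k}$ and a strictly positive $q$ on $X^k$ such that $q(e^U-1)$ is orthogonal to $W^{\otimes k}$.*

*Proof:* Let $G$ be a standard Gaussian vector in $(\mathbb R^\Pi)^{\otimes k}$. Define
$$U(\mathbf x)=\langle G,\mathbf u(x_1)\otimes\dots\otimes\mathbf u(x_k)\rangle,\qquad \tilde U(\mathbf x)=\langle G,\tilde{\mathbf u}(x_1)\otimes\dots\otimes\tilde{\mathbf u}(x_k)\rangle,$$
the second on $\Omega=(X^\circ)^k$ only. Then $U\in S^{\otimes k}$, and $U$ vanishes off $\Omega$.

Put $\delta=1/(2N^2)$. We claim that for large $k$ the following hold together with positive probability.

(a) $U$ has no zero on $\Omega$.

(b) $|\tilde U|\le kr^k$ on $\Omega$.

(c) For every $\mathbf x\in\Omega$ and all choices of $x_i'\in X^\circ\setminus[x_i]$, $i=1,\dots,k$, we have $\max_i|U(\mathbf x^{(i)})|\ge\delta$. Here $\mathbf x^{(i)}$ is $\mathbf x$ with $x_i$ replaced by $x_i'$.

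Statement (a) holds almost surely. Each $\tilde U(\mathbf x)$ has standard deviation at most $r^k$, so (b) fails with probability at most $2N^ke^{-k^2/2}$.

For (c), write $\mathbf u(x_i')=a_i\mathbf u(x_i)+b_i\mathbf e_i$, where $\mathbf e_i$ is a unit vector orthogonal to $\mathbf u(x_i)$ and $b_i\ge\sqrt3/2$. The tensor $\bigotimes_i\mathbf u(x_i)$ and the $k$ tensors obtained by replacing its $i$th factor by $\mathbf e_i$ are orthonormal. So, given $U(\mathbf x)$, the variables $U(\mathbf x^{(i)})$ are independent Gaussians with standard deviations $b_i$. Their densities are below $1/2$, so all lie in $(-\delta,\delta)$ with probability at most $\delta^k$. There are at most $N^{2k}$ choices, so (c) fails with probability at most $2^{-k}$. This proves the claim.

Fix $G$ satisfying (a)–(c). Let $w\in(W^\circ)^{\otimes k}$ satisfy $wU\ge0$ on $\Omega$. We show that $w=0$.

Lemma 4 gives $\sum_\Omega wU=\sum_\Omega w\tilde U$ for product functions $w$, and hence for all $w$ in the tensor product. Thus
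$$\sum_\Omega|w||U|=\sum_\Omega w\tilde U\le kr^k\sum_\Omega|w|.\tag{3}$$

Now take any $\mathbf x$ with $w(\mathbf x)\ne0$. As functions of the $i$th coordinate alone, $w$ lies in $W^\circ$, and $U$ has the form $\langle\mathbf z,\mathbf u(\cdot)\rangle$. By (a), Lemma 5 applies. For each $i$ it gives $x_i'\notin[x_i]$ with $|w(\mathbf x^{(i)})|\ge\kappa|w(\mathbf x)|$.

By (c), one of these $k$ neighbors has $|w||U|\ge\kappa\delta|w(\mathbf x)|$. Any point is a neighbor of at most $kN$ points. Summing over $\mathbf x$ gives
$$\sum_\Omega|w||U|\ge\frac{\kappa\delta}{kN}\sum_\Omega|w|.\tag{4}$$
Once $k^2r^k<\kappa\delta/N$, inequalities (3) and (4) force $w=0$.

The space $\{wU:w\in(W^\circ)^{\otimes k}\}$ thus has no nonzero nonnegative member. By Stiemke's theorem, some $q_0>0$ on $\Omega$ makes $q_0U$ orthogonal to $(W^\circ)^{\otimes k}$. Set $q=q_0U/(e^U-1)$ on $\Omega$, and $q=1$ elsewhere. Then $q>0$, and $q(e^U-1)$ equals $q_0U$ on $\Omega$ and zero elsewhere. □

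The tables $q$ and $qe^U$ have the same records, but need not satisfy (1). We use the blurring mode to make them arise as mixtures of tables that do.

*Proof of Theorem 1:* Lemma 3 shows that (i) implies (ii), and (ii) plainly implies (iii). Suppose a run stalls on some $K\in\mathcal K$, and take $k,U,q$ from Lemma 6. We contradict (iii).

First we decompose $q$. For $\mathbf z\in X^k$, let $\beta_{\mathbf z}(\mathbf x)=\epsilon^{d(\mathbf x,\mathbf z)}$, where $d$ counts disagreements among the $2k$ values and modes. Then $\log\beta_{\mathbf z}\in S^{\otimes k}$. As $\epsilon\to0$, the matrix $(\beta_{\mathbf z}(\mathbf x))$ tends to the identity. So for small $\epsilon$ we have $q=\sum_{\mathbf z}a_{\mathbf z}\beta_{\mathbf z}$ with all $a_{\mathbf z}>0$. Fix $\mathbf z_0$ with $U(\mathbf z_0)\ne0$. For small $\epsilon$ we also have
$$\sum_{\mathbf x}\beta_{\mathbf z_0}(\mathbf x)\,(e^{U(\mathbf x)}-1)\ne0.\tag{5}$$

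There are at least two terms in the decomposition, since $q(e^U-1)$ is nonzero and sums to zero. Take $t$ with $2^{t-1}\ge|X|^k$. By splitting terms into positive multiples of themselves, write $q=\sum_{\mathbf s\in\{0,1\}^t}b_{\mathbf s}$, where the terms with $s_1=0$ add up to $a_{\mathbf z_0}\beta_{\mathbf z_0}$.

Next, add $t$ variables $L_j^*$ with modes $C_j^*$, recorded through a channel in $\mathcal K$ with blurring mode $c^*$ and distributions $\alpha_0,\alpha_1$. Let $s_j$ indicate which of the two supports contains $l_j^*$. Define
$$p(\mathbf x,\mathbf l^*,\mathbf c^*)=\frac1Z\,b_{\mathbf s}(\mathbf x)\prod_j\alpha_{s_j}(l_j^*),\qquad p'=p\cdot\exp\Big(U(\mathbf x)\prod_j\mathbb 1\{c_j^*=c^*\}\Big),$$
where $Z$ normalizes $p$. Both are strictly positive. As functions of $\mathbf x$, both $\log p$ and $\log(p'/p)$ lie in $S^{\otimes k}$. The first does not involve $\mathbf c^*$, and the second does not involve $\mathbf l^*$. Hence $\log p$ and $\log p'$ lie in the tensor product of Lemma 1.

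The two measures differ only when all added modes equal $c^*$. In that case the law of the added records given $\mathbf s$ is the same for every $\mathbf s$. Summing over $\mathbf s$ leaves the factor $q(e^U-1)$, which is orthogonal to $W^{\otimes k}$. So $p$ and $p'$ have the same observed law. In particular $p'$ has total mass one, and both belong to the model. By (5), they give different probabilities to the event $s_1=0$. Thus $p(L_1^*)$ is not identified.

Finally, let $\mathcal K$ consist of any channel $K$ together with ordinary binary missingness. A successful run on $K$ gives (ii), and a stalled run refutes (iii). So the two cannot both occur. □

## 7 Application to Censored Survival Times

For missingness and right censoring, the levels in the proof of Corollary 1(a) are exactly the sets of pairs producing each record. Each $V_j$ can be taken to be spanned by the indicator of the value or mode added at step $j$. Equation (2) then multiplies the table on $X_{\mathbf j}$ by a constant, so that its total is the probability of the corresponding vector of records.

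It follows that, for any mix of missing and right censored discrete variables, every positive observed law arises from exactly one law in the model. The recursion is explicit, and for missingness alone it is that of [11].

In continuous time there is no first step from which to run an induction, and we use a Gronwall argument instead. Let $L_i\in\mathbb R$, $C_i\in[-\infty,\infty]$, and $Y_i=(\min(L_i,C_i),\mathbb 1\{L_i\le C_i\})$. We make two assumptions.

(A) For each $i$, $P(C_i=\infty)>0$, and some $\tau_i\in\mathbb R$ has $P(L_i\ge\tau_i)>0$ and $P(\tau_i\le C_i<\infty)=0$.

(B) The law of $(\mathbf L,\mathbf C)$ has a density, with respect to the product of its $2k$ marginals, that is bounded above and away from zero.

In a study ending at $\tau_i$, one takes $L_i$ to be the failure time capped at $\tau_i$, and sets $C_i=\infty$ for subjects who would be followed to the end. Missing variables are covered by $C_i\in\{-\infty,\infty\}$.

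**Theorem 2** *For any $k$, two laws satisfying (1), (A) and (B) that have the same law of $\mathbf Y$ are equal.*

*Proof:* Let $\mu_i,\nu_i$ be the marginals of $L_i,C_i$ under the first law. Let $m_i$ be the measure on records given by $\mu_i$ on the records $(t,1)$, and by $\nu_i$ on the records $(t,0)$ with $t<\infty$.

By (A) and (B), the law of $Y_i$ has a density with respect to $m_i$ that is bounded above and away from zero. The same holds for the second law and its own marginals, and both laws charge $C_i=\infty$. So both laws have bounded log densities with respect to $\rho=\bigotimes_i(\mu_i\otimes\nu_i)$. Call their difference $U$. By the mean value theorem, the difference of the densities is $qU$, with $q$ bounded above and away from zero.

Let $\mathsf A_i$ be the operator that sets $c_i=\infty$, and let $\mathsf B_iU=\int(U-\mathsf A_iU)\,d\mu_i(l_i)$. Since $\infty$ is an atom of $\nu_i$, these act on $L^\infty(\rho)$. Operators with different indices commute. By (1), $U$ is additive in $(l_i,c_i)$, so $U=(\mathsf A_i+\mathsf B_i)U$. Expanding the product of these identities gives a bounded function $a$ of records such that, almost everywhere,
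$$U(\mathbf l,\mathbf c)=\sum_{\mathbf y'}a(\mathbf y').\tag{6}$$
Here each $y_i'$ ranges over $(l_i,1)$ and $(c_i,0)$, the latter being omitted if $c_i=\infty$.

Order the records of each variable by time, with $(t,1)\prec(t,0)$. Of the candidates for $y_i'$, the earlier is the actual record.

Equality of the observed laws says that, for almost every $\mathbf y$, the integral of $qU$ over the unobserved members of the $k$ pairs is zero. By (A), each range of integration has measure bounded away from zero. Substitute (6) and isolate the term $a(\mathbf y)$. For some constant $M$, and for almost every $\mathbf y$ under $\bigotimes_im_i$, we obtain
$$|a(\mathbf y)|\le M\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}\ \int_{y_i'\succ y_i,\ i\in I}|a(\mathbf y_I',\mathbf y_{-I})|\prod_{i\in I}dm_i(y_i').\tag{7}$$

Let $F_i(y)=m_i\{y':y'\succ y\}$ and $\omega_i=e^{F_i/\epsilon}$. Under $m_i$ restricted to $\{y'\succ y\}$, the strict upper tail mass $F_i(y')$ is stochastically no larger than Lebesgue measure on $[0,F_i(y)]$. Hence
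$$\int_{y'\succ y}\omega_i\,dm_i\le\int_0^{F_i(y)}e^{s/\epsilon}\,ds\le\epsilon\,\omega_i(y).$$

Let $H$ be the essential supremum of $|a|/\prod_i\omega_i$, which is finite. Then (7) gives $H\le M((1+\epsilon)^k-1)H$. For small $\epsilon$ this forces $H=0$. So $a=0$, and $U=0$ by (6). □

Theorem 2 allows each censoring time to depend on the unobserved failure and censoring times of all other variables. In particular, $L_i$ and $C_i$ may be marginally dependent.

## 8 Parameter Counting

A parameter count is used in [12] to explain why no self-censoring is identified while a directed variant is not. By Lemma 1, our model has $\prod_i(|\mathcal L_i|+|\mathcal C_i|-1)-1$ parameters. For deterministic channels the observed law has $\prod_i|\mathcal Y_i|-1$, counting only possible records.

These numbers agree for missingness, for right censoring and for current status. A single current status variable is also identified, since $P(L\le c)=P(L\le C\mid C=c)$. Neither test detects the failure found by contraction. In this case the failure already occurs with two variables.

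**Lemma 7** *For two current status variables with $m=4$, the model and the observed law each have 35 parameters, but $p(L_1)$ is not identified.*

*Proof:* Let $U(l,c)=f(l)-g(c)$, with $f=(-1,2,-2,1)$ and $g=(-1,0,1)$. Define two product tables on values and modes by
$$b_0=(1298,11,412,1)\otimes(21,22,1),\qquad b_1=(22,209,148,419)\otimes(1,22,21).$$
Put $q=(b_0+b_1)/440$. In the table below, a semicolon separates the two records of each mode.

| $c$ | $q(\cdot,c)$ | $q(\cdot,c)\,(2^{U(\cdot,c)}-1)$ |
|---|---|---|
| 1 | $62;\ 1,\ 20,\ 1$ | $0;\ 7,\ -10,\ 3$ |
| 2 | $66,\ 11;\ 28,\ 21$ | $-33,\ 33;\ -21,\ 21$ |
| 3 | $4,\ 10,\ 8;\ 20$ | $-3,\ 10,\ -7;\ 0$ |

The last column sums to zero within every record. Let
$$p(l_1,c_1,l_2,c_2)\propto b_{\,l_2\bmod 2}(l_1,c_1),\qquad p'=p\cdot2^{\,U(l_1,c_1)\mathbb 1\{c_2=2\}}.$$
When $c_2=2$, each record of the second variable is compatible with one odd and one even value. So $p'$ has the same observed law as $p$, and both lie in the model by Lemma 1. The entries of the last column at $l=1$ sum to $-36$, so $p'(L_1=1)<p(L_1=1)$. □

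## 9 Conclusions

We have characterized the known finite channels for which no self-censoring identifies positive laws in every dimension, when ordinary missingness or another blurring mode is present. Contractible channels can be combined freely, and give $\sqrt n$-consistent estimators. Every other channel leads to a non-identified marginal once there are enough variables.

The theorem has limits. A particular small collection of variables may be identified even though one of its channels stalls. Our negative result exhibits indistinguishable pairs of laws, and does not say how common they are. The criterion is cheap to check, but the unrestricted estimator has exponentially many parameters in $k$. In continuous time we have proved identification only, and estimation there remains open.
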